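# The Limits of Trading Flexibility Without Netting Counterflows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Intraday trades across tie-lines adjust a schedule that is already in place. In the market mechanism of Khazaei, Eksin, Khatami and Garcia, an adjustment uses up capacity even when it runs against the scheduled flow. In this paper, we study how much efficiency this rule permits, granting that every trading session converges. If the day-ahead market may use a fraction $\ell$ of each tie-line, one session guarantees exactly a share $(1-\ell)/(1+\ell)$ of the gains from trade. Our main result is that, for fixed $\ell\in(1/2,1)$, further sessions improve this guarantee only at a prohibitive cost. Consider any deterministic policy that releases the remaining capacity of $m$ tie-lines on the basis of past flows, savings and capacity prices, and never withdraws it. Such a policy needs $2^{\Omega(\sqrt m)}$ sessions to raise the guarantee by any fixed amount. If its releases are also announced in advance and common to all lines, the optimal number of sessions for any fixed higher share below one is $2^{\Theta(m)}$. The hard instances are star-shaped DC systems with strictly convex quadratic costs, whose central area grows with the number of sessions. The ban on withdrawals cannot be dropped: for fixed $\ell$, gradual release with a cap on each adjustment attains any fixed share below one in a number of sessions polynomial in $m$.

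**Index Terms**—Market coupling, flexibility trading, netting, capacity allocation, lower bounds.

## I. Introduction

Coupled electricity markets save money by moving power toward the areas where it is most expensive. When forecasts change after the day-ahead market has cleared, the desired direction of trade may change as well. The valuable intraday trades are then *counterflows*, which reduce or reverse a scheduled exchange. A capacity rule *nets* counterflows if it counts only the resulting flow against the limit of a line.

Khazaei, Eksin, Khatami and Garcia [1] propose a decentralized mechanism for intraday trading, and state that its limit solves the joint clearing problem of all markets. Their capacity prices, however, enforce
$$|\text{scheduled flow}|+|\text{adjustment}|\le\text{capacity},$$
so counterflows are not netted. A heavily loaded line can hardly be adjusted in either direction.

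The resulting loss may seem easy to recover without changing the mechanism. Operators could hold several sessions, each starting from the outcome of the last, and keep some capacity in reserve for the later ones. A counterflow can double the unused capacity of a line in one session, which suggests that a few sessions suffice. We show that this reasoning fails when there are many tie-lines.

### A. Literature Review

The exchange of boundary prices and angles in [1] follows [2], [3]. Other approaches to efficient interchange include generalized transaction scheduling [4] and the alternating direction method of multipliers [5]. Sequential trading can reach an efficient dispatch when limits apply to net flows [6], [7]. Hobbs, Rijkers and Boots [8] evaluate the benefits of market coupling, including netting, in a Cournot model. To our knowledge, no earlier work bounds the number of sessions needed in the absence of netting.

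Mathematically, a session minimizes a convex function over a box whose width is the distance to the boundary. This resembles the box method [9] and trust region affine scaling [10]. Affine scaling can follow long paths near the boundary [11], and can converge to a nonoptimal point of a semi-infinite program [12]. These results concern specified algorithms, whereas our policies may choose the boxes adaptively. The lower bound in [13] covers every pivot rule, but concerns the active-set method for maximizing a convex function.

We borrow three ideas. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [14]. The slow release of capacity in our upper bounds resembles the EXPAND anti-cycling procedure [15]. The polynomial bound uses the exponential integrability of the Marcinkiewicz integral [16], which we prove in discrete form by the maximal function argument of [17].

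### B. Scope and Contributions

We do not examine whether the iteration of [1] converges. We grant that it does, and ask how good its outcomes can be.

In Theorem 1, we find the exact guarantee of one session. This corrects the efficiency claim in [1, Theorem 2]. In Theorem 2, we show for $\ell>1/2$ that the same share is a barrier for repeated sessions. It applies to every deterministic policy that observes only past outcomes and never withdraws capacity. In Theorem 3, we match the lower bound for common schedules, up to the constant in the exponent. We also show that allowing withdrawals reduces the number of sessions to a polynomial in $m$, for fixed $\ell$ and accuracy.

All bounds are in terms of the number of tie-lines, with the interior of each area treated as private. They are not hardness results in the size of the full network.

## II. A Model of Intraday Trading Without Netting

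### A. Market Clearing

We use the model of [1]. Area $a$ has a convex generation cost $C_a$. Its generation, exports and voltage angles lie in a convex set $\mathcal X_a$. This set describes nodal balance with free disposal, the generation, ramping and internal line limits, the reference angle, and a chance constraint on total supply. The chance constraint is linear once it is written with a quantile of total demand. The export on a tie-line $e$ from bus $i$ of area $a$ to bus $j$ of area $a'$ satisfies
$$T_{a,e}=(\theta_i-\theta_j)/x_e. \tag{1}$$

Orient the $m$ tie-lines and scale their flows so that each has capacity one. For a flow vector $T$, let $f(T)$ be the least total cost of a dispatch with these flows, or $+\infty$ if there is none. The benchmark of [1] is
$$f^*=\min_{T\in[-1,1]^m}f(T).$$
We write $T^*$ for a minimizer and $T^0$ for the day-ahead flows.

**Assumption II.1.** The function $f$ is convex and lower semicontinuous, $f^*<f(T^0)<\infty$, and $|T_e^0|\le\ell<1$ for every $e$.

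In the mechanism, area $a$ takes its neighbors' angles and price quotes $\lambda_{a',e}$ as given. Subject to $\mathcal X_a$ and (1), it minimizes
$$C_a+\sum_e\Big(-\lambda_{a',e}\Delta T_{a,e}+\frac{\mu_e}{2}|\Delta T_{a,e}|\Big),$$
where $\Delta T_{a,e}$ is the adjustment of its export. Its own quote is its marginal cost of exporting, which is the nodal price plus the price of reliability. Flows, angles and quotes are averaged with their previous values. The capacity prices follow
$$\mu_e\leftarrow\max\Big\{0,\ \mu_e+\tau\Big(\frac{|\Delta T_{a,e}|+|\Delta T_{a',e}|}{2}+|T_e^0|-c_e\Big)\Big\}, \tag{2}$$
where $\tau>0$ and $c_e$ is the capacity offered. In [1], $c_e=1$. A *rest point* is a state that these updates leave unchanged.

**Proposition 1.** *Suppose that $c_e>|T_e^0|$ for all $e$. At every rest point, the flows minimize $f$ subject to $|T_e-T_e^0|\le c_e-|T_e^0|$ for all $e$. If $f$ is differentiable there, then $\mu_e=2|\partial_ef|$.*

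*Proof.* See Appendix A. ∎

### B. Capacity Release Policies

We now run the mechanism repeatedly. Before session $k$, capacities $c_e^k\in[|T_e^{k-1}|,1]$ are offered. The *headroom* of line $e$ is $r_e^k=c_e^k-|T_e^{k-1}|$. In view of Proposition 1, the outcome of the session is
$$T^k\in\arg\min\{f(T):|T_e-T_e^{k-1}|\le r_e^k\text{ for all }e\}. \tag{3}$$
The *share* of the gains from trade obtained after $k$ sessions is
$$\sigma_k=\frac{f(T^0)-f(T^k)}{f(T^0)-f^*}.$$
It is nondecreasing in $k$. With netting and full capacity, the feasible set in (3) would be $[-1,1]^m$, and $\sigma_1$ would equal one.

**Definition II.1.** A *policy* is a deterministic rule that chooses $c^k$ from $m$, $\ell$, $T^0$, and the flows, cost savings and capacity prices of earlier sessions. Put $c_e^0=\ell$, the capacity offered day-ahead.

- A policy is *firm* if $c_e^k\ge c_e^{k-1}$ always holds.
- A *common schedule* is a firm policy with $c_e^k=c_k$ for a sequence $(c_k)$ fixed in advance.

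A firm policy may treat every line differently and use unlimited memory and computation. It may not take back capacity that it has offered.

### C. Efficiency of One Session

Throughout, let
$$\kappa=\frac{1-\ell}{1+\ell}.$$

**Theorem 1.** *Under Assumption II.1, one session with full capacity gives $\sigma_1\ge\kappa$. No larger constant is valid, even for two single-bus areas with strictly convex quadratic costs.*

*Proof.* Since $|T_e^*-T_e^0|\le1+\ell$, the point $T^0+\kappa(T^*-T^0)$ is feasible in (3). Convexity gives the bound. For two areas with $f(T)=T+\zeta T^2$, $0<\zeta<1/2$ and $T^0=\ell$, we have $T^1=2\ell-1$ and $T^*=-1$. The share tends to $\kappa$ as $\zeta\to0$. ∎

**Remark II.1.** The proof of [1, Theorem 2] uses $\mu_e/2$ as a multiplier for $|T_e|\le1$. With a counterflow, $\mu_e$ can be positive while this constraint is slack, so complementary slackness fails.

## III. A Lower Bound for Repeated Sessions

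A *star system* consists of a central area joined by one tie-line to each of $m$ single-bus areas. We require deterministic demands, strictly convex quadratic generation costs, and that every area can serve its own demand. Such systems satisfy the standing assumptions of [1].

The argument has two parts:

- We give conditions under which a prescribed sequence of flows is the sequence of outcomes in a star system (Lemma 1).
- We construct a long sequence that meets these conditions and gains little, whatever the policy does (Theorem 2).

For $0<\delta<1/2$, let $\psi(t)=t-\delta t^2/2$. This function is increasing and strictly concave on $[0,2]$.

**Lemma 1.** *Let flows $T^0,\dots,T^K$, headrooms $r^1,\dots,r^K$, numbers $0=G_0<\dots<G_K<\Gamma\le2$ and probability vectors $g^1,\dots,g^K$ be given. Put $A_k(T)=G_k+g^k\cdot(T^k-T)$. Suppose that:*

1. *$|T_e^k-T_e^{k-1}|\le r_e^k$, and $T_e^k=T_e^{k-1}-r_e^k$ whenever $g_e^k>0$.*
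2. *$A_k(T^j)\ge G_j$ for all $k\ge1$ and $j\ge0$.*
3. *$A_1(T^0)=0$, and $A_k(-\mathbf 1)\ge\Gamma$ for all $k$.*

*Then there is a star system with $O(m+K)$ buses in which $T^k$ is the unique solution of (3) for each $k$. In this system,*
$$f(T^0)-f(T^k)=\psi(G_k),\qquad \nabla f(T^k)=\psi'(G_k)g^k, \tag{4}$$
*and $\sigma_K\le G_K/((1-\delta)\Gamma)$.*

*Proof.* See Appendix B. ∎

By (4), what the policy observes in session $k$ depends only on $T^k$, $G_k$ and $g^k$. We may therefore choose these quantities one session at a time, in response to the policy, and fix the system at the end.

**Theorem 2.** *Fix $\ell\in(1/2,1)$ and $\varepsilon>0$. There is $\nu>0$ such that the following hold for all sufficiently large $m$.*

*(a) For every firm policy, some star system with $m$ tie-lines has $\sigma_K\le\kappa+\varepsilon$ at $K=\lfloor2^{\nu\sqrt m}\rfloor$.*

*(b) For every common schedule, some star system with $m$ tie-lines has $\sigma_K\le\kappa+\varepsilon$ at $K=\lfloor2^{\nu m}\rfloor$.*

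*Proof.* See Appendix C. ∎

In the construction, most lines are loaded almost to their offered capacity, and they absorb every new release. In each session, a small group of lines limits the saving because it needs a counterflow. Convexity then forces the *average* flow of that group to stay reduced in all later sessions. A changing random subset of empty lines meets this requirement for all earlier groups at once, so the other lines can be loaded and used again. The total saving is about the reserve $1-\ell$, while reversing all flows would save about $1+\ell$.

## IV. Release Policies That Approach the Benchmark

In this section we examine whether Theorem 2 can be strengthened. Given $\varepsilon\in(0,1)$ and a number of sessions $K$, define
$$\eta=\frac{\varepsilon(1-\ell)}{2K},\qquad \bar c_k=1-(K-k)\eta,\qquad R=\Big\lceil\frac{32}{\varepsilon^2(1-\ell)}\Big\rceil .$$
The *ramp* is the common schedule $c_e^k=\bar c_k$, $k\ge1$. The *capped ramp* offers
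$$c_e^k=\min\{\bar c_k,\ |T_e^{k-1}|+R\eta\}.$$
It limits each adjustment to $R\eta$. It is not firm, because its offer can fall when the flow falls.

**Theorem 3.** *Under Assumption II.1, for any network and any choice of minimizers in (3), we have $\sigma_K\ge1-\varepsilon$ in each of the following cases.*

*(a) The ramp is used with $K\ge C\,9^m$, where $C$ depends only on $\ell$ and $\varepsilon$.*

*(b) The capped ramp is used with $K=8R(50mR)^{8R}$.*

*Proof.* See Appendix D. ∎

The three theorems combine as follows.

**Corollary 3.1.** *Fix $\ell\in(1/2,1)$ and a target share in $(0,1)$. If the target is at most $\kappa$, one session guarantees it. Otherwise, the least number of sessions that guarantees it on all systems with $m$ tie-lines satisfying Assumption II.1 is bounded as follows.*

| Permitted policies | Number of sessions |
|---|---|
| Common schedules | $2^{\Theta(m)}$ |
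| All firm policies | between $2^{\Omega(\sqrt m)}$ and $O(9^m)$ |
| All policies | at most $m^{O(1)}$ |

**Remark IV.1.** The capped ramp uses no prices, and its offer on a line depends only on the session number and that line's flow. Its exponent is large, so Theorem 3(b) is a separation rather than a practical design.

## V. Examples

Two small examples illustrate the loss. First, join areas A and B by a 100 MW tie-line, with 80 MW scheduled from A to B. Each area has a demand of 200 MW. Their hourly costs are $50P+0.01(P-200)^2$ and $20P+0.01(P-200)^2$, respectively. The benchmark reverses the flow to $-100$ MW and saves 5328 per hour. One session reduces it to 60 MW and saves 656, a share of 12.3%. The capacity price is positive although the line is only 60% loaded. Here repetition helps: the next three sessions give $20$, $-60$ and $-100$ MW.

With two tie-lines, repetition at full capacity can fail. In normalized units, take
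$$f(T)=\max\{T_1-T_2/10,\ T_2-1/2\},\qquad T^0=(0.8,0.8).$$
The first session gives $T^1=(0.6,1)$ and lowers the cost from $0.72$ to $0.5$. The second line now has no headroom, so the cost stays at $0.5$ forever. Since $f^*=-21/22$, the share remains at 13.1%. Keeping a reserve prevents such permanent blocking. Theorem 2 shows how long the delay can still be.

## VI. Conclusion

Without netting, one intraday session guarantees exactly the share $(1-\ell)/(1+\ell)$. For $\ell>1/2$, no deterministic firm policy improves this guarantee by a fixed amount in polynomially many sessions. A polynomial number suffices for any fixed accuracy if unused capacity may be withdrawn. We have not closed the gap between the exponents $\sqrt m$ and $m$ for general firm policies. Lower bounds for randomized policies and for $\ell\le1/2$ also remain open.

## Appendix A: The Proof of Proposition 1

At a rest point, (1) shows that the two ends of each line agree on its flow. By (2), $|\Delta T_{a,e}|\le c_e-|T_e^0|$, with equality if $\mu_e>0$.

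Let $\xi_{a,e}$ be the multiplier of (1). The optimality conditions of area $a$ say that
$$\lambda_{a,e}-\lambda_{a',e}+\xi_{a,e}+\mu_es_{a,e}/2=0 \tag{5}$$
for some subgradient $s_{a,e}$ of the absolute value at $\Delta T_{a,e}$. They also say that its dispatch minimizes
$$C_a-\sum_e(\lambda_{a,e}T_{a,e}+\xi_{a,e}\theta_i/x_e) \tag{6}$$
over $\mathcal X_a$. If $\mu_e>0$, the adjustment is nonzero, so $s_{a',e}=-s_{a,e}$. Adding (5) at the two ends therefore gives $\xi_{a',e}=-\xi_{a,e}$ in all cases.

Sum (6) over the areas and use (1) and (5). It follows that the rest point minimizes $f(T)+\sum_e\mu_es_eT_e/2$, where $s_e$ is taken at the tail of $e$. It also maximizes the linear term over the stated box, so it minimizes $f$ there. Stationarity gives the formula for $\mu_e$. ∎

## Appendix B: The Proof of Lemma 1

### A. The Cost Function

Put $A_0=A_1$, and for $0\le k\le K$ define
$$B_k(T)=-\psi(G_k)-\psi'(G_k)\big(A_k(T)-G_k\big).$$
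Conditions 2 and 3 and the strict concavity of $\psi$ give
$$B_k(T^j)<-\psi(G_j)=B_j(T^j)\quad(j\ne k),\qquad B_k(-\mathbf1)<-\psi(\Gamma). \tag{7}$$
Let
$$\Phi(T,z)=z+\zeta\big(\|T\|^2+z^2+(\mathbf1^\top T-z)^2\big).$$
For small $\zeta>0$, this function is strictly convex, and it increases in $z$ on $[-1,1]^m\times[-5,5]$. Note that $|B_k|\le4$ on the cube.

By the implicit function theorem, there are affine functions $\tilde B_k$ such that $\Phi(T,\tilde B_k(T))$ has the same value and gradient as $B_k$ at $T^k$. They tend to $B_k$ as $\zeta\to0$. Define the strictly convex function
$$f(T)=\min\{\Phi(T,z):|z|\le5,\ z\ge\tilde B_k(T)\text{ for all }k\}. \tag{8}$$
For small $\zeta$, (7) shows that only the $k$th constraint is active near $T^k$, and that $f(-\mathbf1)\le-\psi(\Gamma)$. This proves (4). By condition 1, $T^k$ satisfies the first-order conditions of (3), and hence is its unique solution. Finally,
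$$\sigma_K\le\frac{\psi(G_K)}{\psi(\Gamma)}\le\frac{G_K}{(1-\delta)\Gamma}.$$

### B. The Network

We realize (8), up to an additive constant. Orient the tie-lines away from the central area. This area has $m+2$ *core* buses: one for each tie-line, and two with generators. Each outer area has one generator.

Measure generation as a deviation from a large base output. The deviations will be $-T_e$ in outer area $e$, and $z$ and $\mathbf1^\top T-z$ in the center. Limit $z$ to $[-5,5]$ and the other deviations to $[-m-5,m+5]$. A deviation $u$ costs $\Pi u+\zeta u^2$, and the generator with deviation $z$ has the additional cost $z$. The deviations sum to zero, so the total cost is $\Phi(T,z)$.

Choose the loads so that the vector $p$ of core injections is
$$p=(-T,\ z-M,\ \mathbf1^\top T-z+M).$$
The constraint $z\ge\tilde B_k(T)$ then reads
$$\alpha_k\cdot p:=\nabla\tilde B_k\cdot T-z+M\le M-\tilde B_k(0).$$
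For large $M$ both sides are positive, so we may replace the left side by its absolute value. Since $\mathbf1^\top p=0$, we may take the entries of $\alpha_k$ to sum to zero. Thus $\alpha_k$ is a positive multiple of $w_k^+-w_k^-$ for two probability vectors $w_k^\pm$.

For each $k$, add two buses without load. Join them to the core with susceptances $\iota w_k^+$ and $\iota w_k^-$, and to each other by a *monitored* line of susceptance $\iota$. The monitored line carries $(\iota/3)(w_k^+-w_k^-)\cdot\theta$, where $\theta$ is the vector of core angles.

Eliminating the added buses produces equivalent lines of susceptance $O(\iota)$ between core buses. For small $\iota$, add direct lines that bring the total susceptance of every core pair to one. Then $\theta=p/(m+2)$ up to a constant. A suitable limit on the $k$th monitored line therefore imposes exactly the $k$th constraint of (8). All other internal line and ramping limits are taken large.

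Disposing of $d$ units of power costs $\Pi d$. It changes the constraints and the remaining costs by $O(d)$, uniformly in $T$ and $\Pi$. For large $\Pi$, disposal is therefore never optimal. With deterministic demand, the chance constraint follows from nodal balance. The tie-lines form a tree, so (1) adds no restriction. Finally, $T=0$ is feasible, so every area can serve its own demand. ∎

## Appendix C: The Proof of Theorem 2

### A. Preliminaries

Put
$$\bar G=\frac{1-\ell}{1-5\delta}+3\delta,\qquad \Gamma=1+\ell-2\delta,\qquad \beta=\ell-2\delta-\bar G .$$
Since $\ell>1/2$, we can fix $\delta\in(0,1/10)$ such that $\beta\ge\delta$ and $\bar G/((1-\delta)\Gamma)\le\kappa+\varepsilon$. It suffices to meet the conditions of Lemma 1 with $G_K\le\bar G$.

In this appendix, let $\eta=\delta/K$ and $L=\lceil\log_2(1/\eta)\rceil+1$. Divide the sessions into *epochs* of length $L$. All flows will be nonnegative and all headrooms at least $\eta$.

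A line *unloads* in session $k$ if $T_e^k=\max\{0,T_e^{k-1}-r_e^k\}$. The move is *full* if its size is $r_e^k$. After a full move,
$$r_e^{k+1}=2r_e^k+c_e^{k+1}-c_e^k\ge2r_e^k, \tag{9}$$
by firmness. Hence a line that unloads throughout an epoch ends it with zero flow.

### B. Proof: (a) Firm Policies

*Construction.* Let $n=\lceil32\delta^{-1}\ln K\rceil$ and $\gamma=\beta\delta/4$. Draw the following objects independently:

- For each line $e$, an exponential random variable $X_e$ with mean $\gamma$.
- For each epoch $t\ge1$, a set $H_t$ containing each line independently with probability $\delta$. Put $H_0=\emptyset$.

We maintain a vector $b^k$ and a number $Q_k$, and write $s^k=b^k-T^k$. Initially $T_e^0=b_e^0=\ell-\eta$ and $Q_0=0$. Every line counts as having *loaded* in session zero. In session $k$ of epoch $t$, after the policy announces $c^k$, we proceed as follows.

1. Let $q_k$ be the $n$th smallest headroom among the lines that loaded in session $k-1$. Put $Q_k=Q_{k-1}+q_k$. Abort if there are fewer than $n$ such lines or if $Q_k>\bar G$.
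2. Let $F_k$ consist of the $n$ lines with the smallest values of $v_e=s_e^{k-1}+r_e^k$, with ties broken by index.
3. A line unloads if it belongs to $H_{t-1}\cup H_t$, or to some $F_j$ with $j\le k$ in epoch $t-1$ or $t$. Any other line loads if it passes the test
$$c_e^k+Q_k\le\ell+X_e, \tag{10}$$
and unloads otherwise.
4. For a loading line, put $T_e^k=c_e^k-\eta$ and $b_e^k=T_e^k+Q_k$. For an unloading line, put $b_e^k=b_e^{k-1}$.

Let $g^k$ be uniform on $F_k$, and let $G_k$ be the mean of $v_e$ over $F_k$. The policy is shown $T^k$ and the saving and prices determined by (4).

By induction, $0\le T_e^k\le c_e^k-\eta$, all moves respect the headrooms, and $b^k$ is nondecreasing.

*The random choices.* Let $Z=\{e:X_e\ge1\}$. We claim that, for small $\nu$ and large $m$, the following all hold with positive probability for the sessions executed:
$$\sum_{e\in F_k}(b_e^j-b_e^k)\le2\gamma n\quad\text{for all }j\ge k, \tag{11}$$
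$$|F_k\cap H_{t'}|\ge\delta n/2\quad\text{for all epochs }t'\text{ after that of }k, \tag{12}$$
$$3Ln\le\delta|Z|,\qquad |Z\cap H_t|\le2\delta|Z|\quad\text{for all }t. \tag{13}$$

For (11), condition on all the sets $H_t$ and on the results of the tests before session $k$. This determines $F_k$ and restricts each $X_e$ separately to an interval. A line that has failed (10) never loads again. For any other line, the only restriction is $X_e\ge b_e^{k-1}+\eta-\ell$. We always have $b_e^j\le\ell-\eta+X_e$. By memorylessness, the future increases of the $b_e$ are therefore bounded by independent exponential variables with mean $\gamma$. A Chernoff bound shows that (11) fails for a given $k$ with probability at most $\exp(-n/4)$.

In (12), $F_k$ is independent of $H_{t'}$. Each pair fails with probability at most $\exp(-\delta n/8)\le K^{-4}$.

Finally, except with probability $K\exp(-\Omega(m))$, we have $|Z|\ge m\exp(-1/\gamma)/2$ and the second part of (13). Since $Ln=O(\log^2K)=O(\nu^2m)$, the first part follows for small $\nu$. A union bound proves the claim. Fix choices for which (11)–(13) hold.

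*The construction does not abort.* Suppose that the sessions before $k$ have been executed. Lines in $Z$ have passed every test, because $1-\ell+\bar G\le1$. By (13), at least $(1-4\delta)|Z|-2Ln\ge n$ of them loaded in session $k-1$. Each of these has headroom $\eta+c_e^k-c_e^{k-1}$, and fewer than $n$ have headroom below $q_k$. Hence
$$(1-5\delta)|Z|(q_k-\eta)\le\sum_{e\in Z}(c_e^k-c_e^{k-1}).$$
Summing over sessions gives $Q_k\le\delta+(1-\ell)/(1-5\delta)\le\bar G$.

*Verification of Lemma 1.* A line that loaded in session $k-1$ has $s_e^{k-1}=Q_{k-1}$. Thus at least $n$ lines have $v_e\le Q_k$, and in particular all lines in $F_k$ do. It follows that $G_k\le\bar G$. Moreover, $b_e^{k-1}\ge\ell-\eta\ge\bar G+\beta$, so on $F_k$ we have
$$T_e^{k-1}-r_e^k=b_e^{k-1}-v_e>0 .$$
These moves are therefore full, which proves condition 1.

For any line, $s_e^k$ equals $v_e$ after a full move and $Q_k$ after loading. It is at least $Q_k+\beta$ if the flow is zero. Hence $\min\{s_e^k,Q_k\}\ge\min\{v_e,Q_k\}$. Truncation at $Q_k$ does not change the $n$ smallest values $v_e$. For every set $F$ of $n$ lines, we conclude that
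$$\sum_{e\in F}s_e^k\ge nG_k+\beta\,|\{e\in F:T_e^k=0\}|. \tag{14}$$
This also holds for $k=0$. Applied to $F_k$ at time $k-1$, it gives $G_k\ge G_{k-1}+\eta$.

Since $b^k=b^{k-1}$ on $F_k$, we have
$$A_k(T)=\frac1n\sum_{e\in F_k}(b_e^k-T_e).$$
Condition 3 follows. For condition 2, write
$$A_k(T^j)=\frac1n\sum_{e\in F_k}s_e^j-\frac1n\sum_{e\in F_k}(b_e^j-b_e^k).$$
If $j\le k$, the last sum is nonpositive. If $j>k$ lies in the epoch of $k$ or in the next one, it is zero. In both cases (14) gives $A_k(T^j)\ge G_j$.

Otherwise, $j$ lies in an epoch $t'+1$ with $t'$ after the epoch of $k$. All lines in $H_{t'}$ then have zero flow. By (11), (12) and (14),
$$A_k(T^j)\ge G_j+\beta\delta/2-2\gamma=G_j .$$
This proves (a). ∎

### C. Proof: (b) Common Schedules

The preceding construction can tie up $2Ln$ lines in recent groups. For a common schedule, we put most of the weight of $g^k$ on one line, which lets us reuse the rest of the group two sessions later.

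*Smoothing the releases.* Put $a_k=c_k-c_{k-1}$ for $1\le k\le K$, and $a_k=0$ afterwards. Define
$$y_k=\eta+\delta\sum_{j>k}(2/3)^{j-k-1}a_j,\qquad \rho_k=a_k+y_k,$$
$$G_k=\rho_1+\dots+\rho_k,\qquad P_k=c_k-y_{k+1}.$$
Directly from these definitions,
$$y_{k+1}\le\tfrac32\rho_k,\quad \delta\rho_{k+1}\le\rho_k,\quad |P_k-P_{k-1}|\le\rho_k,\quad P_k\ge\ell-2\delta, \tag{15}$$
and $G_K\le(1+3\delta)(1-\ell)+\delta\le\bar G$.

All lines start at $P_0$. A line now *loads* in session $k$ by moving to $P_k$. A line in $[0,P_{k-1}]$ has headroom at least $\rho_k$, with equality at $P_{k-1}$. By (15), it can either load or unload, and it ends in $[0,P_k]$.

We will support $g^k$ on lines that are at $P_{k-1}$ and unload in session $k$. Their moves are full, since $P_{k-1}>\bar G$. Then
$$A_k(T)=G_{k-1}+P_{k-1}-g^k\cdot T,$$
and conditions 1 and 3 of Lemma 1 hold. Condition 2 holds with equality for $j=k$. It holds for $j<k$ because $P_j\le P_{k-1}+G_{k-1}-G_j$.

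Fix $k$. For $j\ge k$, put
$$S_e(j)=\min\{\beta,\ G_{k-1}+P_{k-1}-T_e^j-G_j\}.$$
It remains to ensure that $g^k\cdot S(j)\ge0$ for $j>k$. For lines in the support of $g^k$, we have $S_e(k)=0$ and the following three facts.

- **(F1)** Always $S_e(j)\ge-2(G_j-G_{k-1})$.
- **(F2)** If $T_e^j=0$, then $S_e(j)=\beta$. Unloading never decreases $S_e$.
- **(F3)** If $e$ unloads in all sessions $k,\dots,j$ with $j>k$, then $S_e(j)\ge\delta(G_j-G_{k-1})/4$.

The first two follow from (15) and $r_e^j\ge\rho_j$. For (F3), we may assume that all the moves are full, by (F2). Then (9) and (15) give $r_e^i\ge\rho_i+\rho_{i-1}/2$ for $k<i\le j$. Hence $S_e(j)\ge\min\{\beta,(G_{j-1}-G_{k-1})/2\}$. The claim follows from $\delta\rho_j\le\rho_{j-1}$ and $\beta\ge\delta$.

*Assigning the lines.* Let $\omega=\delta/10$ and $\gamma'=\omega\beta/8$. Divide the sessions greedily into *stages*, each a maximal run whose $\rho_k$ sum to at most $\gamma'$. A session with $\rho_k>\gamma'$ forms its own stage. Two consecutive stages have total above $\gamma'$, so there are at most $2/\gamma'+1$ stages.

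Each stage has its own $2L+1$ *leaders* and $2n'$ numbered *pool lines*. These lines load in every session before the stage and unload in every session after it. During the stage, they load unless one of the following rules applies.

1. Leaders are assigned to sessions cyclically. The leader of session $k$ unloads in sessions $k,\dots,k+2L-1$.
2. For each $t\ge-1$, a set $H_t$ of pool lines unloads in epochs $t$ and $t+1$.
3. In session $k$ of epoch $t$, the set $E_k$ unloads. It consists of the pool lines outside $H_{t-2}\cup H_{t-1}\cup H_t$ whose number has the parity of $k$.

Choose the $H_t$ independently and uniformly at random. Chernoff and union bounds show that, for some $n'=O(\log K)$, there is a choice with
$$E_k\ne\emptyset,\qquad |E_k\cap H_{t'}|\ge|E_k|/4$$
for all $k$ and all epochs $t'$ after that of $k$.

Let $g^k$ put weight $1-\omega$ on the leader of session $k$, and spread weight $\omega$ uniformly over $E_k$. All these lines are at $P_{k-1}$ before the session, as required.

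Let $j>k$ belong to the same stage as $k$. If $j<k+2L$, then (F3) for the leader and (F1) for $E_k$ give
$$g^k\cdot S(j)\ge\big((1-\omega)\delta/4-2\omega\big)(G_j-G_{k-1})\ge0 .$$
If $j\ge k+2L$, then $j$ lies in an epoch $t'+1$ with $t'$ after the epoch of $k$. At least a quarter of $E_k$ thus has zero flow. By (F1) and (F2),
$$g^k\cdot S(j)\ge\omega\beta/4-2\gamma'=0 .$$
After the stage ends, the inequality persists by (F2).

The construction uses $O(\log K)$ lines, which is at most $m$ for small $\nu$. Any remaining lines load in every session. This proves (b). ∎

## Appendix D: The Proof of Theorem 3

### A. Preliminaries

We use the parameters of Section IV, put $\vartheta=1/(2R)$, and may assume that $K\ge R$. Scale $f$ so that $f(T^0)-f^*=1$. Suppose, for a contradiction, that $f(T^K)-f^*>\varepsilon$.

The point $T^+=T^0+(1-\varepsilon/2)(T^*-T^0)$ satisfies $|T_e^+|\le\bar c_0$, and $f(T^j)-f(T^+)>\varepsilon/2$ for all $j\le K$. For $0\le j<K$, define
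$$D_j=f(T^j)-f(T^{j+1}),\qquad u_j=\max\{0,1-KD_j/4\},\qquad h_e^j=\bar c_{j+1}-|T_e^j|.$$
Then $h_e^j\ge\eta$ and $u_j\in[0,1]$. Since $\sum_jD_j\le1$,
$$\sum_ju_j\ge3K/4. \tag{16}$$

We compare each session with an average of the future movement. For probability weights $\pi$ on $\{1,\dots,K-j\}$, put
$$w=\sum_l\pi_l\,\frac{T^{j+l}-T^j}{l}.$$
Call $\pi$ *admissible at $j$* if
$$\operatorname{sign}(T_e^j)\,w_e\ge-h_e^j/2 \tag{17}$$
for every line, where $\operatorname{sign}(0)=1$. Under the capped ramp, we require (17) only for lines with $h_e^j<R\eta$.

**Lemma 2.** *If $\pi$ is admissible at $j$, then*
$$u_j\le(1-\vartheta)\sum_l\pi_l\,\frac{u_j+\dots+u_{j+l-1}}{l}.$$

*Proof.* Consider the adjustment
$$d=(1-\vartheta)w+\vartheta\,\frac{R\eta}{2}(T^+-T^j).$$
Take a line with $T_e^j\ge0$; the other case is symmetric. We have
$$T_e^{j+l}-T_e^j\le h_e^j+(l-1)\eta\le lh_e^j,\qquad T_e^+-T_e^j\le h_e^j .$$
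As $R\eta/2\le1$, it follows that $d_e\le h_e^j$. Where (17) applies, $d_e\ge-h_e^j/2-\eta/2\ge-h_e^j$. Under the capped ramp, $|w_e|\le R\eta$ and hence $|d_e|\le R\eta$. Thus $d$ is allowed in session $j+1$.

By optimality and convexity,
$$D_j\ge(1-\vartheta)\sum_l\pi_l\frac{D_j+\dots+D_{j+l-1}}{l}+\vartheta\,\frac{R\eta\varepsilon}{4}.$$
Since $R\eta\varepsilon/4\ge4/K$, the claim follows. ∎

### B. Proof: (a) The Ramp

Put $\Delta=\sqrt{2\eta}$ and $l_0=\lceil4/\Delta\rceil$. The *type* of $j$ records, for each line, whether $h_e^j>\Delta$ and, if not, the sign of $T_e^j$. There are at most $3^m$ types.

Suppose that $j$ and $j+l$ have the same type and $l\ge l_0$. Then the point mass at $l$ is admissible at $j$. Indeed, if $h_e^j>\Delta$, then $|w_e|\le2/l\le\Delta/2$. Otherwise the two flows have the same sign and $|T_e^{j+l}|\ge|T_e^j|-\Delta$. The left side of (17) is then at least $-\Delta/l\ge-\eta/2$. All but at most $B=3^ml_0$ indices $j$ have such a partner.

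For $t\ge1/2$, let $N(t)$ count the indices with $u_j\ge t$. If such an index has a partner $j+l$, Lemma 2 shows that the mean of $u$ on $[j,j+l)$ is at least $t+\vartheta/2$. At least a fraction $\vartheta/4$ of this interval therefore has $u\ge t+\vartheta/4$. Choosing these intervals greedily from the left gives a disjoint family that covers all such indices. Hence
$$N(t)\le B+\frac4\vartheta\,N(t+\vartheta/4).$$
We have $N(t)=0$ for $t>1$, while (16) gives $N(1/2)\ge K/2$. Iterating yields $K\le C_13^m\sqrt K$, where $C_1$ depends only on $\ell$ and $\varepsilon$. This is a contradiction when $K>C_1^29^m$. ∎

### C. Proof: (b) The Capped Ramp

We first prove the discrete form of the estimate from [16], [17].

**Lemma 3.** *Let $U\subseteq\{0,\dots,K-1\}$ be nonempty. For $i>\min U$, let $d(i)$ be the distance from $i$ to the largest element of $U$ strictly below it. Then*
$$\sum_{j\in U}\ \sum_{j<i\le K}\frac{d(i)}{(i-j)^2}\le2|U|\Big(1+\ln\frac K{|U|}\Big).$$

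*Proof.* Let $M(i)=\max_{l\ge1}|U\cap[i-l,i)|/l$. The $p$th nearest element of $U$ below $i$ is at distance at least $\max\{d(i),p/M(i)\}$. The terms with a given $i$ therefore sum to at most
$$d(i)\int_0^\infty\max\{d(i),p/M(i)\}^{-2}\,dp=2M(i).$$
Choosing disjoint intervals of density above $s$ greedily from the right shows that $M(i)>s$ for at most $|U|/s$ indices. Thus
$$\sum_{i=1}^KM(i)\le\int_0^1\min\{K,|U|/s\}\,ds=|U|\Big(1+\ln\frac K{|U|}\Big).\qquad∎$$

Let $J=(50mR)^{8R}$, so that $K=8RJ$. For every $j\le K-J$, use the same weights
$$\pi_l=\frac1{l\Lambda}\quad(1\le l\le J),\qquad \Lambda=\sum_{l\le J}\frac1l\ge\ln J .$$

Fix a line $e$. Let $U$ be the set of $j\le K-J$ at which $T_e^j\ge0$, $h_e^j<R\eta$ and (17) fails, and suppose that $U$ is nonempty. For $j\in U$ and $j<i\le K$, put $j'=i-d(i)\ge j$. Since $j'\in U$, we have $T_e^j-T_e^{j'}\le R\eta$. The cap gives $T_e^{j'}-T_e^i\le R\eta\,d(i)$. Hence
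$$T_e^j-T_e^i\le2R\eta\,d(i).$$
Failure of (17) implies $w_e<-\eta/2$. Therefore, for every $j\in U$,
$$\sum_{j<i\le K}\frac{d(i)}{(i-j)^2}>\frac{\Lambda}{4R}.$$
Lemma 3 now gives $|U|<3KJ^{-1/(8R)}=3K/(50mR)$. The same bound holds for negative flows.

Summing over the lines and both signs, the number of indices at which $\pi$ is unavailable or inadmissible is less than
$$J+\frac{6K}{50R}<\frac K{4R}=\frac{\vartheta K}2 .$$
Use $u_j\le1$ at these indices and Lemma 2 at the others. Because the weights do not depend on $j$, summation gives
$$\sum_ju_j<\frac{\vartheta K}2+(1-\vartheta)\sum_ju_j .$$
Thus $\sum_ju_j<K/2$, which contradicts (16). ∎

## References

[1] H. Khazaei, C. Eksin, R. Khatami, and A. Garcia, "A market mechanism for trading flexibility between interconnected electricity markets," arXiv:2202.13720, 2022.

[2] A. G. Bakirtzis and P. N. Biskas, "A decentralized solution to the DC-OPF of interconnected power systems," *IEEE Trans. Power Syst.*, vol. 18, no. 3, pp. 1007–1013, 2003.

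[3] A. Garcia, R. Khatami, C. Eksin, and F. Sezer, "An incentive compatible iterative mechanism for coupling electricity markets," *IEEE Trans. Power Syst.*, vol. 37, 2022.

[4] Y. Guo, Y. Ji, and L. Tong, "Generalized coordinated transaction scheduling: A market approach to seamless interfaces," arXiv:1702.01474, 2017.

[5] "An analysis of market-to-market coordination," arXiv:2410.01986, 2024.

[6] F. F. Wu and P. Varaiya, "Coordinated multilateral trades for electric power networks: Theory and implementation," *Int. J. Electr. Power Energy Syst.*, vol. 21, 1999.

[7] J. Qin, R. Rajagopal, and P. Varaiya, "Flexible market for smart grid: Coordinated trading of contingent contracts," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[8] B. F. Hobbs, F. A. M. Rijkers, and M. G. Boots, "The more cooperation, the more competition? A Cournot analysis of the benefits of electric market coupling," *Energy J.*, vol. 26, no. 4, 2005.

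[9] K. Zikan and R. W. Cottle, "The box method for linear programming: Part I, basic theory," Tech. Rep., Systems Optimization Laboratory, Stanford University, 1987.

[10] R. D. C. Monteiro and Y. Wang, "Trust region affine scaling algorithms for linearly constrained convex and concave programs," *Math. Program.*, vol. 80, 1998.

[11] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Math. Oper. Res.*, vol. 14, 1989.

[12] R. J. Vanderbei, "Affine-scaling trajectories associated with a semi-infinite linear program," *Math. Oper. Res.*, vol. 20, 1995.

[13] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648, 2025.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, "A practical anti-cycling procedure for linearly constrained optimization," *Math. Program.*, vol. 45, 1989.

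[16] A. Zygmund, "On certain lemmas of Marcinkiewicz and Carleson," *J. Approx. Theory*, vol. 2, 1969.

[17] C. Fefferman and E. M. Stein, "Some maximal inequalities," *Amer. J. Math.*, vol. 93, 1971.
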